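# SHARP RISK BOUNDS FOR NONPARAMETRIC REGRESSION WITH ARBITRARILY CORRELATED NOISES, WITH AN EXTENSION TO DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_i=b(X_i)+u_i$, $i=1,\dots,n$, with an *i.i.d.* design and a noise vector independent of the design. When the $u_i$'s share one common noise, Comte and Genon-Catalot bound the risk of a projection estimator of dimension $m$ by 18 times the sum of the squared bias and $m/n$, plus a remainder. We prove such a bound for an arbitrary covariance matrix, under second moments only, with $1+1/\log n$ in place of 18. In the stability condition, the sample size is replaced by the effective rank of the inverse covariance matrix. The limiting constant 1 and the order of this condition are optimal. We also treat a data-driven dimension and an unknown covariance. Finally, we extend the bound, with a larger constant, to drift estimation for diffusions driven by correlated Brownian motions. This includes diffusions with common noise, a case left open in the same paper.

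MSC2020 *Subject classifications.* 62G08, 62M05, 60B20.

*Key words and phrases.* Common noise, drift estimation, effective rank, generalized least squares, projection estimators.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be observed in the model

$$Y_i=b(X_i)+u_i, \tag{1}$$

where the $X_i$'s are independent and identically distributed (*i.i.d.*). The vector $\mathbf u=(u_1,\dots,u_n)^\top$ is independent of the $X_i$'s and centered, with covariance matrix $R$. We estimate $b$ by minimizing a contrast over a linear space $S_m$ of dimension $m$.

For independent noises, the integrated risk of this method is studied in Baraud (2002) and Cohen *et al.* (2013). For dependent noises, Yang (2001) showed that long memory need not slow down estimation under a random design. Kulik and Raimondo (2009) found that it does not affect the estimation of $b$ up to an additive constant. Caron *et al.* (2021) and Caron Parte *et al.* (2026) bound the empirical risk of ordinary least squares under Gaussian dependence.

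Our starting point is the paper of Comte and Genon-Catalot (2025) on the common noise model

$$u_i=\sqrt\rho\,\varepsilon_0+\sqrt{1-\rho}\,\varepsilon_i,\qquad 0<\rho<1, \tag{2}$$

with *i.i.d.* standardized $\varepsilon_i$'s. They weight the contrast by $W=R^{-1}$ and measure the error in the associated theoretical norm $\|\cdot\|_W$, which they denote by $\|\cdot\|_R$. Their Theorem 2 gives, for a trimmed estimator,

$$\mathbb E\|\widetilde b_m-b\|_W^2\le 18\Big(\inf_{t\in S_m}\|t-b\|_W^2+\frac mn\Big)+\frac Cn. \tag{3}$$

It requires a stability condition, a uniformly bounded basis, fourth moments and $n\ge192/\rho$. (Their statement is written for the restriction of $b$ to the estimation set. Their proof bounds the distance to $b$, as we do.)

The closest later result that we know is Theorem 1 of Comte and Neubert (2026). It concerns $J$ independent groups of size $n_0$, each with its own common noise, and has leading constant 34. Up to logarithms, its stability condition involves $n_0\sqrt J$ rather than the number $n_0J$ of observations, and it needs $J\le n_0^2$. Both proofs rely on the explicit form of $R^{-1}$.

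We prove that, for every invertible $R$ and $W=R^{-1}$,

$$\mathbb E\|\widetilde b_m-b\|_W^2\le\Big(1+\frac1{\log n}\Big)\Big(\inf_{t\in S_m}\|t-b\|_W^2+\frac mn\Big)+\frac{\|b\|_W^2}n. \tag{4}$$

We only assume second moments and a stability condition, in which $R$ enters through the effective rank $\mathrm{Tr}(W)/\|W\|_{\rm op}$. This rank is at least $n-1$ in model (2), and at least $J(n_0-1)$ in the grouped model. Thus the loss of $\sqrt J$ and the restrictions on $\rho$ and $J$ disappear.

Both papers are motivated by diffusions with common noise, where the noise also generates the design. Comte and Genon-Catalot (2025) leave nonparametric drift estimation in that model open, and Genon-Catalot and Larédo (2025) treat the parametric case. Comte and Marie (2023) allow correlated Brownian motions, but their variance term carries a correlation factor which is of order $n$ for a common noise. We obtain the variance term $m/n$ for every correlation matrix whose smallest eigenvalue is bounded below.

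Section 2 defines the estimator. Section 3 contains the equivalence of the empirical and theoretical norms (Theorem 1), the main bound (Theorem 2), lower bounds (Proposition 1) and an adaptive version (Theorem 3). Section 4 deals with an unknown covariance, and Section 5 with diffusions (Theorem 4). Section 6 concludes. Proofs are in Section 7, and the known inequalities that they use are stated in Section 8.

## 2. Weighted minimum contrast estimator

The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The symbol $\preceq$ denotes the order on symmetric matrices, and $\mathbf 1=(1,\dots,1)^\top$. The $X_i$'s take values in any measurable space $\mathcal X$. For a function $t$, we set
$$t(\mathbf X)=(t(X_1),\dots,t(X_n))^\top,\quad \mathbb Et=\mathbb Et(X_1),\quad \mathrm{Var}(t)=\mathrm{Var}(t(X_1)),\quad \bar t=t-\mathbb Et.$$
We assume that $\mathbb Eb^2$ and $\mathbb E|\mathbf u|^2$ are finite.

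### 2.1. The weight matrix

Let $W\succeq0$ be a nonzero deterministic $n\times n$ matrix such that, for some $\sigma\ge0$,

$$W\,\mathbb E\mathbf u=0,\qquad W\,\mathbb E(\mathbf u\mathbf u^\top)\,W\preceq\sigma^2W. \tag{5}$$

Its effective rank is
$$r=\mathrm{Tr}(W)/\|W\|_{\rm op}\in[1,n].$$

The main choice is $W=R^{-1}$, with $\sigma=1$. Here are two cases where $r$ is large.

- If $R$ is a positive multiple of the identity plus a nonnegative matrix of rank $k$, then $r\ge n-k$. This covers $k$ common noises with arbitrary loadings and strengths.
- If $R$ has unit diagonal and $R\succeq\lambda\,\mathrm{Id}$, then $r\ge\lambda n$, since $\mathrm{Tr}(R^{-1})\ge n$.

For any $R$, even a singular one, $W=(R+v\,\mathrm{Id})^{-1}$ with $v>0$ also satisfies (5) with $\sigma=1$. Its effective rank tends to $n$ as $v$ grows.

### 2.2. Norms and projection estimator

The empirical scalar product is $\langle s,t\rangle_{n,W}=n^{-1}s(\mathbf X)^\top Wt(\mathbf X)$. The theoretical norm is given by

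$$\|t\|_W^2=\mathbb E\|t\|_{n,W}^2=\frac{\mathrm{Tr}\,W}n\,\mathrm{Var}(t)+\frac{\mathbf 1^\top W\mathbf 1}n\,(\mathbb Et)^2. \tag{6}$$

Let $S_m$ be an $m$-dimensional space of bounded functions on which $\|\cdot\|_W$ is a norm. It may contain the constants if $W\mathbf 1\ne0$, and we do not assume that $\mathbb Eb$ is known. With $\mathbf Y=(Y_1,\dots,Y_n)^\top$, define
$$\widehat b_m=\arg\min_{t\in S_m}\,(\mathbf Y-t(\mathbf X))^\top W(\mathbf Y-t(\mathbf X)).$$

Let $K=K(m)$ be the smallest number in $[1,\infty)$, assumed to exist, such that

$$\sup_{x\in\mathcal X}\bar t(x)^2\le K\,\mathrm{Var}(t)\qquad\text{for all }t\in S_m. \tag{7}$$

To compare with earlier work, take a basis $(\varphi_j)$ with invertible covariance matrix $\Psi_m$, and set $L(m)=\sup_x\sum_j\varphi_j^2(x)$. Then $K\le4L(m)\|\Psi_m^{-1}\|_{\rm op}$.

## 3. Risk bound in the theoretical norm

### 3.1. Comparison of the norms and trimming

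For $0<\delta\le1$, set
$$\Omega_m(\delta)=\Big\{\forall t\in S_m,\ \big|\|t\|_{n,W}^2-\|t\|_W^2\big|\le\delta\|t\|_W^2\Big\}.$$

**Theorem 1.** *There is a numerical constant $c_1>0$ such that, for every nonzero $W\succeq0$ and every $\delta\in(0,1]$,*
$$\mathbb P(\Omega_m(\delta)^c)\le8m\exp(-c_1\delta^2r/K).$$

For $W=\mathrm{Id}$, this is the classical bound of Rudelson (1999) and Tropp (2012). In general, the off-diagonal entries of $W$ produce a matrix-valued $U$-statistic. We decouple it and solve an inequality for its moments, a scheme borrowed from Krahmer *et al.* (2014). A truncation of the rows of the decoupled matrix avoids any further logarithm.

To trim the estimator, let
$$N(t)^2=\frac{\mathrm{Tr}\,W}{4n}(\sup t-\inf t)^2+\frac{\mathbf 1^\top W\mathbf 1}n\sup t^2,$$
which is a known upper bound for $\|t\|_W^2$. We set

$$\widetilde b_m=\widehat b_m\mathbf 1_{\Lambda_m},\qquad\Lambda_m=\big\{\forall t\in S_m,\ N(t)^2\le12n\|t\|_{n,W}^2\big\}. \tag{8}$$

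On $\Lambda_m$, the minimizer $\widehat b_m$ is unique. The estimator uses neither $\sigma$ nor the law of the design.

### 3.2. The main bound

**Theorem 2.** *There is a numerical constant $c^\star\in(0,1/100]$ with the following property. Assume (5), $n\ge3$ and*

$$K\le c^\star\frac r{\log n}. \tag{9}$$

*Then*

$$\mathbb E\|\widetilde b_m-b\|_W^2\le\Big(1+\frac{96K}r\Big)\Big(\inf_{t\in S_m}\|t-b\|_W^2+\sigma^2\frac mn\Big)+\|b\|_W^2\,e^{-c^\star r/K}. \tag{10}$$

*In model (2) with $W=R^{-1}$, one may take $c^\star=1/100$ for all $\rho\in(0,1)$.*

Inequality (4) follows from (9) and (10). Comte and Genon-Catalot (2025) use their stability condition through the bound $L(m)\|\Psi_m^{-1}\|_{\rm op}\le cn/\log n$, with $c<10^{-6}$. This bound implies (9) with $c^\star=1/100$. In the grouped model, (9) holds as soon as $K\le c^\star J(n_0-1)/\log(n_0J)$.

Two ideas in the proof come from the independent case. The treatment of the bias by orthogonality is that of Cohen *et al.* (2013). The second order expansion of the inverse Gram matrix is used by Mourtada (2022).

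### 3.3. Optimality

For an estimator with values in $S_m$, the factor in front of the bias cannot be smaller than 1. To assess the other terms, set, for $M>0$,
$$\mathcal R(M)=\inf_{\check b}\ \sup_{b\in S_m,\ \|b\|_W\le M}\mathbb E\|\check b-b\|_W^2,$$
where the infimum is over all estimators.

**Proposition 1.** *Let $\mathbf u\sim\mathcal N(0,R)$ and $W=R^{-1}$.*

1. *For every invertible $R$, every design and every $S_m$, we have $\mathcal R(M)\ge m/(n+\pi^2m/M^2)$.*
2. *Let the design be uniform on $[0,1]$, and let $S_m$ consist of the histograms with $m\ge2$ equal cells. For every $k\in\{1,\dots,n\}$ and $M>0$, there is a matrix $R$ with $k\le r\le k+1$ such that $\mathcal R(M)\ge\frac12M^2e^{-r/K}$.*

By the first point, if $M$ is fixed and $m\to\infty$ under (9), then $\mathcal R(M)\sim m/n$ and $\widetilde b_m$ attains this value.

By the second point, the last term of (10) has the right form. Moreover, for $M^2=m$, a bound $\mathcal R(M)\le C(m+M^2)/n$ forces $r/K\ge\log(n/(4C))$. Hence, in general, neither the effective rank nor the logarithm in (9) can be improved.

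### 3.4. Data-driven dimension

Let $S_1\subset\dots\subset S_m$ with $\dim S_k=k$, and let
$$\widehat k=\arg\min_{1\le k\le m}\big\{-\|\widehat b_k\|_{n,W}^2+2k/n\big\}.$$

**Theorem 3.** *Let $\mathbf u=\Gamma\boldsymbol\varepsilon$, where $\Gamma$ is a deterministic matrix and the coordinates of $\boldsymbol\varepsilon$ are independent and standardized, with $\mathbb E|\varepsilon_j|^{10}\le\mu_{10}$. Assume that $R=\Gamma\Gamma^\top$ is invertible, and take $W=R^{-1}$. There are numerical constants $c,C>0$ such that, if $\epsilon\in(0,1)$, $n\ge3$ and $K(m)\le c\,\epsilon^2r/\log n$, then*
$$\mathbb E\|\widehat b_{\widehat k}\mathbf 1_{\Lambda_m}-b\|_W^2\le(1+\epsilon)\min_{k\le m}\Big(\inf_{t\in S_k}\|t-b\|_W^2+\frac kn\Big)+\frac{C\mu_{10}\epsilon^{-4}+\|b\|_W^2}n.$$

The adaptive bound of Comte and Neubert (2026, Theorem 2) is in the empirical norm. It assumes exponential tails, has leading constant 8, and has a factor $\log^3n$ in its remainder. On the other hand, they choose the largest dimension from the data, whereas we fix it in advance.

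## 4. A contrast for an unknown covariance

Take $W=\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^\top$ and a space $S_m$ containing no nonzero constant. No information on the noise is then needed.

**Corollary 1.** *Let $\mathbf u$ be any square integrable vector independent of the design, and set*
$$s^2=\frac1{n-1}\,\mathbb E\sum_{i=1}^n\Big(u_i-\frac1n\sum_{j=1}^nu_j\Big)^2.$$
*If $n\ge3$ and $K\le c^\star(n-1)/\log n$, then*
$$\mathbb E\,\mathrm{Var}(\widetilde b_m-b)\le\Big(1+\frac1{\log n}\Big)\Big(\inf_{t\in S_m}\mathrm{Var}(t-b)+\frac{s^2m}{n-1}\Big)+\frac{\mathrm{Var}(b)}n.$$

On the left, the variance is taken over a new design point. In model (2), $s^2=1-\rho$. On the same scale, the variance term for known $\rho$ is $m/\mathrm{Tr}(R^{-1})\ge(1-\rho)m/n$. So not knowing $\rho$ costs nothing to first order.

## 5. Diffusions with common noise

We now observe, for $s\in[0,1]$,

$$dX_i(s)=b(X_i(s))\,ds+dB_i(s),\qquad X_i(0)=x_0,\qquad i=1,\dots,n. \tag{11}$$

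The drift is Lipschitz, with $|b(x)|\le L_0(1+|x|)$. The process $\mathbf B=(B_i)$ is a Brownian motion with known correlation matrix $R$, and
$$R_{ii}=1,\qquad R\succeq\lambda\,\mathrm{Id}\quad\text{for some }\lambda\in(0,1].$$
A common noise corresponds to $R=(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top$ and $\lambda=1-\rho$. In that case, the Fisher information on a constant drift is $\mathbf 1^\top R^{-1}\mathbf 1\le1/\rho$. Thus $b$ can only be estimated up to a constant.

Let $A$ be a compact interval of positive length. Denote by $\|\cdot\|_A$ the $\mathbb L^2$-norm for the uniform law on $A$. Our target is
$$b_A^\circ=\Big(b-\frac1{|A|}\int_Ab\Big)\mathbf 1_A.$$
The functions of $S_m$ now vanish outside $A$ and have zero integral. The constant $K(m)$ is computed for the uniform law on $A$, so it is known.

At time $s$, we only use the paths with index in $I(s)=\{i:X_i(s)\in A\}$. For a nonempty set $I$, let $G_I$ be the inverse of the $I\times I$ block of $R$, completed by zeros to an $n\times n$ matrix. Set
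$$W_I=G_I-\frac{G_I\mathbf 1\mathbf 1^\top G_I}{\mathbf 1^\top G_I\mathbf 1},\qquad W_\emptyset=0.$$
The empirical norm and the contrast are
$$\|t\|_n^2=\frac1n\int_0^1t(\mathbf X(s))^\top W_{I(s)}t(\mathbf X(s))\,ds,\qquad\gamma_n(t)=\|t\|_n^2-\frac2n\int_0^1t(\mathbf X(s))^\top W_{I(s)}\,d\mathbf X(s).$$
Let $\widehat b_m$ minimize $\gamma_n$ over $S_m$, and define
$$\widehat\kappa=\min_{t\in S_m,\ \|t\|_A=1}\|t\|_n^2,\qquad\widetilde b_m=\widehat b_m\mathbf 1_{\{\widehat\kappa\ge1/n\}}.$$
For a common noise, $(1-\rho)W_I$ is the centering matrix on $I$, so $\widehat b_m$ does not involve $\rho$.

**Theorem 4.** *In model (11), assume that $K(m)\le n^{1-\eta}$ for some $\eta\in(0,1)$. Then*
$$\mathbb E\|\widetilde b_m-b_A^\circ\|_A^2\le C\Big(\inf_{t\in S_m}\|t-b_A^\circ\|_A^2+\frac mn\Big),$$
*where $C$ depends only on $\lambda$, $L_0$, $x_0$, $A$ and $\eta$.*

Suppose that $b$ has Hölder regularity $\alpha$ on $A$. Centered piecewise polynomials of fixed degree at least $\alpha$ on a regular partition have $K(m)=O(m)$ and squared bias $O(m^{-2\alpha})$. Theorem 4 then gives the rate $n^{-2\alpha/(2\alpha+1)}$, which is the rate obtained for independent paths by Comte and Genon-Catalot (2020).

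## 6. Concluding remarks

The bound known for one common noise holds for every covariance matrix, with an asymptotically optimal constant, once the sample size is replaced by an effective rank in the stability condition. General weights are also what makes Theorem 4 possible, since its proof applies Theorem 1 to a matrix produced by conditioning.

Some questions remain. We have made $c^\star$ explicit only for model (2). The constant of Theorem 4 is not sharp, and that theorem covers neither discrete observations nor a data-driven dimension.

## 7. Proofs

The letter $C$ denotes a constant which may change from line to line. It is numerical, except in Section 7.7.

Theorems 1 and 2 and Lemmas 1–3 are unchanged when $W$ and $\sigma^2$ are multiplied by the same positive number. In their proofs, we may therefore assume that $\|W\|_{\rm op}=1$. With $w=\mathbf 1^\top W\mathbf 1$, we then have

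$$\mathrm{Tr}\,W=r,\qquad W^2\preceq W,\qquad\|W\|_F^2\le r,\qquad|W\mathbf 1|^2\le w\le n. \tag{12}$$

Let $d\in\{m-1,m\}$ be the dimension of $\{\bar t:t\in S_m\}$. Let $\xi:\mathcal X\to\mathbb R^d$ list a basis of this space which is orthonormal for the law of $X_1$. By (7), $|\xi|^2\le K$. Hence $d=\mathbb E|\xi|^2\le K$ and $m\le K+1$.

### 7.1. Proof of Theorem 1

If $d=0$, the two norms coincide on $S_m$. Otherwise, let $\Phi$ be the $n\times d$ matrix with rows $\xi_i^\top=\xi(X_i)^\top$. Let $D$ be the diagonal part of $W$ and $W_0=W-D$. Since $W$ and $D$ lie between $0$ and $\mathrm{Id}$, we have $\|W_0\|_{\rm op}\le1$. Also, $\sum_j(W_0)_{ij}^2\le W_{ii}\le1$.

Fix $q\ge\log(8m)$, and set
$$\gamma=\sqrt{Kq},\qquad Z=\|\Phi^\top W\Phi-r\,\mathrm{Id}\|_{\rm op},\qquad Z_D=\|\Phi^\top D\Phi-r\,\mathrm{Id}\|_{\rm op}.$$

**Step 1: the diagonal part.** The matrices $W_{ii}(\xi_i\xi_i^\top-\mathrm{Id})$ are centered and have norm at most $K$. Their expected squares sum to at most $Kr\,\mathrm{Id}$. By (A1) of the Appendix,

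$$\|Z_D\|_{L^q}\le C(\gamma\sqrt r+\gamma^2). \tag{13}$$

Let $\Phi'$ be an independent copy of $\Phi$, and put $V=W_0\Phi'$. By (A4),

$$\|Z\|_{L^q}\le\|Z_D\|_{L^q}+C\,\big\|\|\Phi^\top V\|_{\rm op}\big\|_{L^q}. \tag{14}$$

**Step 2: truncation of the rows of $V$.** Write $V=V_1+V_2$, where each row of $V_1$ is the projection of the corresponding row $v_i$ of $V$ on the ball of radius $\sqrt K$. The variable $F=\|V_2\|_F$ is the distance from $W_0\Phi'$ to a convex set. It is therefore a convex 1-Lipschitz function of $\Phi'$.

Expanding the square gives
$$|v_i|^2\le K+O_i,\qquad O_i=\sum_{j\ne k}(W_0)_{ij}(W_0)_{ik}\langle\xi_j',\xi_k'\rangle.$$
Terms attached to different unordered pairs are uncorrelated, and $\mathbb E\langle\xi_j',\xi_k'\rangle^2=d$ for $j\ne k$. Thus $\mathbb EO_i^2\le2dW_{ii}^2\le2KW_{ii}$.

The $i$-th row of $V_2$ has norm $(|v_i|-\sqrt K)_+\le|O_i|/(2\sqrt K)$. Hence $\mathbb EF^2\le r/2$, and (A3) yields

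$$\|F\|_{L^q}\le C(\sqrt r+\gamma). \tag{15}$$

**Step 3: the off-diagonal part.** We condition on $\Phi'$. By (A2), applied in the Frobenius norm, the conditional $L^q$-norm of $\|\Phi^\top V_2\|_{\rm op}$ is at most $C\gamma F$.

The matrix $\Phi^\top V_1$ is a sum of independent centered matrices of norm at most $K$. Its two variance matrices are $\|V_1\|_F^2\,\mathrm{Id}$ and $d\,V_1^\top V_1$. Both have norm at most $K\|V\|_{\rm op}^2$, because $V_1$ has $d$ columns and is the product of a diagonal contraction with $V$. By (A1), the conditional $L^q$-norm of $\|\Phi^\top V_1\|_{\rm op}$ is at most $C(\gamma\|V\|_{\rm op}+\gamma^2)$.

Since $W^2\preceq W$ and $D^2\preceq D$,
$$\|V\|_{\rm op}\le\sqrt{r+Z'}+\sqrt{r+Z_D'},$$
where $Z'$ and $Z_D'$ are the copies of $Z$ and $Z_D$ built on $\Phi'$. Together with (13)–(15), this gives
$$\|Z\|_{L^q}\le C\big(\gamma\sqrt r+\gamma^2+\gamma\|Z\|_{L^q}^{1/2}\big).$$
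As $Z$ is bounded, we conclude that $\|Z\|_{L^q}\le C(\gamma\sqrt r+\gamma^2)$.

**Step 4: the mean.** Write $t\in S_m$ as $t=a^\top\xi+\mu$. Then $n\|t\|_W^2=r|a|^2+w\mu^2$, and
$$n(\|t\|_{n,W}^2-\|t\|_W^2)=a^\top(\Phi^\top W\Phi-r\,\mathrm{Id})a+2\mu\,a^\top\Phi^\top W\mathbf 1.$$
The relative error is thus at most $\Delta=Z/r+|\Phi^\top W\mathbf 1|/\sqrt{rw}$, where the last term is absent if $w=0$. By (A2) and (12), the $L^q$-norm of $|\Phi^\top W\mathbf 1|$ is at most $C\gamma\sqrt w$. Therefore
$$\|\Delta\|_{L^q}\le C\big(\sqrt{Kq/r}+Kq/r\big).$$

Take $q=c_1\delta^2r/K$, with $c_1$ so small that the right-hand side is at most $\delta/e$. If $q\ge\log(8m)$, Markov's inequality gives $\mathbb P(\Delta>\delta)\le e^{-q}$. Otherwise, the announced bound exceeds 1. □

### 7.2. Three lemmas

Let $(e_j)$ be an orthonormal basis of $(S_m,\|\cdot\|_W)$. Let $b_m$ be the orthogonal projection of $b$ on $S_m$ for this norm, and $g=b-b_m$. Set
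$$H=(e_j(X_i))_{i,j},\qquad\widehat\Psi=\frac1nH^\top WH,\qquad z=\frac1nH^\top Wg(\mathbf X),\qquad\zeta=\frac1nH^\top W\mathbf u.$$
Then $\mathbb E\widehat\Psi=\mathrm{Id}$ and $\mathbb Ez=0$. By (5), $\mathbb E(\zeta\mid\mathbf X)=0$ and $\mathbb E(\zeta\zeta^\top\mid\mathbf X)\preceq\sigma^2\widehat\Psi/n$.

On $\Lambda_m$, the coefficients of $\widehat b_m-b_m$ are $\widehat\Psi^{-1}(z+\zeta)$. Moreover, $\widehat b_m$ is the empirical projection of $b$ plus the function with coefficients $\widehat\Psi^{-1}\zeta$. Hence, on $\Lambda_m$,

$$\mathbb E(\|\widehat b_m-b_m\|_W^2\mid\mathbf X)\le|\widehat\Psi^{-1}z|^2+\frac{\sigma^2}n\mathrm{Tr}\,\widehat\Psi^{-1}, \tag{16}$$

$$\mathbb E(\|\widehat b_m\|_{n,W}^2\mid\mathbf X)\le\|b\|_{n,W}^2+\sigma^2\frac mn. \tag{17}$$

**Lemma 1.** *If $\mathbb Eh^2<\infty$, then $\sum_j\mathrm{Var}\langle e_j,h\rangle_{n,W}\le6(K/r)\|h\|_W^2$. In particular,*
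$$\mathbb E|z|^2\le\frac{6K}r\|g\|_W^2,\qquad\mathbb E\|\widehat\Psi-\mathrm{Id}\|_F^2\le\frac{6Km}r.$$

*Proof.* Set $\phi=n^{-1/2}(e_1,\dots,e_m)^\top$, $\nu=\mathbb E\phi$ and $\mu=\mathbb Eh$. By (6), $r\,\mathrm{Cov}(\phi)+w\nu\nu^\top=\mathrm{Id}$. Hence $w|\nu|^2\le1$ and, by (7), $|\bar\phi|^2\le K/r$.

Write $\bar\phi_i=\bar\phi(X_i)$ and $\bar h_i=\bar h(X_i)$. The vector $\sqrt n(\langle e_j,h\rangle_{n,W})_j$ equals
$$w\mu\nu+\sum_i\big[W_{ii}\bar\phi_i\bar h_i+(W\mathbf 1)_i(\mu\bar\phi_i+\nu\bar h_i)\big]+\sum_{i<k}W_{ik}(\bar\phi_i\bar h_k+\bar\phi_k\bar h_i).$$
The summands are pairwise uncorrelated. By (12) and $K\ge1$, the total variance is at most
$$2\|W\|_F^2\frac Kr\mathrm{Var}(h)+4|W\mathbf 1|^2\Big(\mu^2\frac Kr+|\nu|^2\mathrm{Var}(h)\Big)\le\frac{6K}r\big(r\,\mathrm{Var}(h)+w\mu^2\big).$$
Dividing by $n$ gives the first claim. The others follow by taking $h=g$ and $h=e_k$. □

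The next two lemmas replace the usual fourth moment assumptions. For an event $\Omega$ determined by the design, put
$$p(\Omega)=\max_i\ \operatorname{ess\,sup}\ \mathbb P(\Omega^c\mid X_i).$$

**Lemma 2.** *Let $c_2=\min(c_1/40,1/256)$. If $n\ge3$, $\delta\in(0,1]$ and $K\le c_2\delta^2r/\log n$, then*
$$50n^2p(\Omega_m(\delta))\le e^{-c_2\delta^2r/K}\le1/n.$$

*Proof.* Replace $X_i$ by an independent copy $X_i'$. For $t\in S_m$, this changes $\|t\|_{n,W}$ by at most

$$\sqrt{W_{ii}/n}\,|t(X_i)-t(X_i')|\le2\sqrt{K/r}\,\|t\|_W. \tag{18}$$

Here $2\sqrt{K/r}\le\delta/8$. So if the modified sample belongs to $\Omega_m(\delta/2)$, the original one belongs to $\Omega_m(\delta)$. The modified sample is independent of $X_i$, and Theorem 1 gives
$$p(\Omega_m(\delta))\le8m\,e^{-10c_2\delta^2r/K}.$$
It remains to note that $m\le K+1\le n$ and $400n^3\le n^9\le e^{9c_2\delta^2r/K}$. □

**Lemma 3.** *Let $p=p(\Omega)$.*

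1. *If $\mathbb Eh^2<\infty$, then $\mathbb E[\|h\|_{n,W}^2\mathbf 1_{\Omega^c}]\le2np\|h\|_W^2$.*
2. *Let $\check b\in S_m$ be an estimator which is zero on $\Lambda_m^c$ and satisfies $\|\check b\|_{n,W}\le\|\widehat b_m\|_{n,W}$ on $\Lambda_m$. Then*
$$\mathbb E[\|\check b-b_m\|_W^2\mathbf 1_{\Omega^c}]\le50n^2p\|b\|_W^2+24p\sigma^2m.$$

*Proof.* We have $n\|h\|_{n,W}^2\le2w(\mathbb Eh)^2+2\sum_i\bar h(X_i)^2$. Conditioning on $X_i$ gives $\mathbb E[\bar h(X_i)^2\mathbf 1_{\Omega^c}]\le p\,\mathrm{Var}(h)$. The first point follows from (6) and $r\ge1$.

For the second point, (8) implies
$$\|\check b-b_m\|_W^2\le24n\|\widehat b_m\|_{n,W}^2\mathbf 1_{\Lambda_m}+2\|b\|_W^2.$$
We then apply (17) and the first point with $h=b$. □

### 7.3. Proof of Theorem 2

Let $\Omega^-=\{\widehat\Psi\succeq\mathrm{Id}/4\}$. Since $K\le r\le n$, every $t\in S_m$ satisfies
$$nN(t)^2\le(rK+2wK)\mathrm{Var}(t)+2w(\mathbb Et)^2\le3n^2\|t\|_W^2.$$
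Therefore $\Omega^-\subset\Lambda_m$.

Take $c^\star=9c_2/16$. Since $\Omega_m(3/4)\subset\Omega^-$, Lemma 2 shows that $p=p(\Omega^-)$ satisfies

$$50n^2p\le e^{-c^\star r/K}\le1/n. \tag{19}$$

For $y\ge1/4$, we have $1/y\le2-y+4(y-1)^2$, and this polynomial is positive on $\mathbb R$. By Lemma 1,
$$\mathbb E[\mathrm{Tr}(\widehat\Psi^{-1})\mathbf 1_{\Omega^-}]\le m+4\,\mathbb E\|\widehat\Psi-\mathrm{Id}\|_F^2\le m\Big(1+\frac{24K}r\Big),$$
$$\mathbb E[|\widehat\Psi^{-1}z|^2\mathbf 1_{\Omega^-}]\le16\,\mathbb E|z|^2\le\frac{96K}r\|g\|_W^2.$$

Now $\|\widetilde b_m-b\|_W^2=\|g\|_W^2+\|\widetilde b_m-b_m\|_W^2$. We use (16) on $\Omega^-$ and Lemma 3 on its complement. This gives
$$\mathbb E\|\widetilde b_m-b\|_W^2\le\Big(1+\frac{96K}r\Big)\|g\|_W^2+\Big(1+\frac{24K}r+24np\Big)\sigma^2\frac mn+50n^2p\|b\|_W^2.$$
By (19), $24np\le1/n\le K/r$, and (10) follows.

**The constant in model (2).** It suffices to check (19) with $c^\star=1/100$. In this model, for $y\in\mathbb R^n$,

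$$y^\top R^{-1}y=\min_{c\in\mathbb R}\Big\{\frac{|y-c\mathbf 1|^2}{1-\rho}+\frac{c^2}\rho\Big\}. \tag{20}$$

Apply the Chernoff bound in (A1) to the vectors $(1,\xi_i)$, whose squared norm is at most $2K$. Outside an event of probability at most $ne^{-0.07r/K}$, we have
$$|t(\mathbf X)-c\mathbf 1|^2\ge\frac n2\big(\mathrm{Var}(t)+(\mathbb Et-c)^2\big)\qquad\text{for all }t\in S_m,\ c\in\mathbb R.$$
By (20) and $\mathrm{Tr}(R^{-1})\le n/(1-\rho)$, this implies $\|t\|_{n,W}^2\ge\|t\|_W^2/2$.

As $2^{-1/2}-2\sqrt{K/r}>1/2$, the replacement argument (18) gives $p\le ne^{-0.07r/K}$. Finally, (9) implies $100\le n\le e^{0.01r/K}$. Hence $50n^2p\le n^4e^{-0.07r/K}\le e^{-0.01r/K}$. □

### 7.4. Proof of Proposition 1

For the first point, write $b=\sum_j\theta_je_j$. The Fisher information of the sample on $\theta_j$ is
$$\mathbb E[e_j(\mathbf X)^\top R^{-1}e_j(\mathbf X)]=n.$$
Take independent $\theta_j$'s with the prior of (A6), for $a=M/\sqrt m$. Then $\|b\|_W\le M$, and each coordinate has Bayes risk at least $1/(n+\pi^2m/M^2)$. We project the estimator on $S_m$ and sum over $j$.

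For the second point, $K=m-1$. Let $W$ be diagonal, with $k$ entries equal to 1 followed by $n-k$ entries equal to $\tau\in(0,1/n]$. Then $k\le r\le k+1$ and $\|t\|_W^2=(r/n)\mathbb Et^2$.

Let $b_\pm$ equal $\pm h$ on the first cell and zero elsewhere, where $h^2=nmM^2/r$. Then $\|b_\pm\|_W=M$. By the parallelogram identity,
$$\mathcal R(M)\ge M^2\int\min(d\mathbb P_+,d\mathbb P_-),$$
where $\mathbb P_\pm$ are the two laws of the sample.

With probability $(1-1/m)^k\ge e^{-r/K}$, none of $X_1,\dots,X_k$ falls in the first cell. Given such a design, the two Gaussian laws of $\mathbf Y$ are at Mahalanobis distance at most $2h\sqrt{\tau n}$. This tends to 0 with $\tau$, so their affinity is at least $1/2$ for small $\tau$. □

### 7.5. Proof of Theorem 3

Let $\delta=\epsilon/10$, $c=c_2/100$, $\Omega=\Omega_m(\delta)$ and $\check b=\widehat b_{\widehat k}\mathbf 1_{\Lambda_m}$. Then $\Omega\subset\Lambda_m$, and Lemma 2 applies.

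**Step 1: fixed design.** We follow the classical argument for Mallows' criterion (Li, 1987). Fix a design in $\Lambda_m$; expectations in this step are conditional on it. Let $\theta=W^{1/2}b(\mathbf X)$ and $\chi=W^{1/2}\Gamma\boldsymbol\varepsilon$. Let $P_k$ be the orthogonal projection on $\{W^{1/2}t(\mathbf X):t\in S_k\}$. Set
$$Q_k=|\theta-P_k\theta|^2+k,\qquad\alpha_k=|P_k\chi|^2-k,\qquad\alpha_k'=\langle\chi,\theta-P_k\theta\rangle.$$
Then $n\|\widehat b_k-b\|_{n,W}^2=Q_k+\alpha_k$, and $\widehat k$ minimizes $Q_k+2\alpha_k'-\alpha_k$.

The matrix $W^{1/2}\Gamma$ has orthonormal rows. So $\alpha_k$ and $\alpha_k'$ are centered and, by (A5), $\mathbb E(|\alpha_k|+|\alpha_k'|)^5\le C\mu_{10}Q_k^{5/2}$.

Let $G=\max_k(|\alpha_k|+|\alpha_k'|-\delta Q_k)_+$. Since $(x-y)_+\le x^5/y^4$ and $Q_k\ge k$,
$$\mathbb EG\le C\mu_{10}\delta^{-4}\sum_kk^{-3/2}\le C\mu_{10}\delta^{-4}.$$
For each $k$, the definition of $\widehat k$ gives $(1-2\delta)\mathbb EQ_{\widehat k}\le Q_k+2\mathbb EG$. Consequently,

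$$n\,\mathbb E(\|\check b-b\|_{n,W}^2\mid\mathbf X)\le\frac{1+\delta}{1-2\delta}Q_k+C\mu_{10}\delta^{-4}. \tag{21}$$

**Step 2: change of norm.** Let $v=\check b-b_m$. Since $|\langle v,g\rangle_{n,W}|\le\|v\|_W|z|$, we have on $\Omega$
$$\|\check b-b\|_{n,W}^2\ge(1-2\delta)\|v\|_W^2-|z|^2/\delta+\|g\|_{n,W}^2.$$
Lemma 1 gives $\mathbb E|z|^2/\delta\le\delta\|g\|_W^2$. By Lemma 2, $2np(\Omega)\le1/n\le K/r\le\delta$. So Lemma 3 gives $\mathbb E[\|g\|_{n,W}^2\mathbf 1_\Omega]\ge(1-\delta)\|g\|_W^2$.

We combine these bounds with (21), noting that $Q_k\le n\|t-b\|_{n,W}^2+k$ for every $t\in S_k$. This yields
$$\|g\|_W^2+\mathbb E[\|v\|_W^2\mathbf 1_\Omega]\le\frac{1+\delta}{(1-2\delta)^2}\Big(\inf_{t\in S_k}\|t-b\|_W^2+\frac kn\Big)+\frac{C\mu_{10}}{\delta^4n}.$$
The leading factor is at most $1+\epsilon$. As the spaces are nested, Lemma 3 applies to $\check b$ and bounds $\mathbb E[\|v\|_W^2\mathbf 1_{\Omega^c}]$ by $(\|b\|_W^2+1)/n$. □

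### 7.6. Proof of Corollary 1

The estimator is a symmetric function of the pairs $(X_i,Y_i)$. The design is exchangeable and independent of $\mathbf u$. Hence the risk does not change if the coordinates of $\mathbf u$ undergo an independent uniform permutation.

After this operation, $\mathbb E\mathbf u$ is a multiple of $\mathbf 1$ and $\mathbb E(\mathbf u\mathbf u^\top)=a\,\mathrm{Id}+a'\mathbf 1\mathbf 1^\top$ for some $a,a'$. Thus $W\mathbb E(\mathbf u\mathbf u^\top)W=aW$, and taking traces gives $a=s^2$. Theorem 2 applies with $\sigma=s$, $r=n-1$ and $\|t\|_W^2=(1-1/n)\mathrm{Var}(t)$. □

### 7.7. Proof of Theorem 4

Constants may now depend on $\lambda$, $L_0$, $x_0$, $A$ and $\eta$. We use the following properties, which are immediate from the definition of $W_I$:

$$y^\top W_Iy=\min_c|G_I^{1/2}(y-c\mathbf 1)|^2,\quad W_I\mathbf 1=0,\quad W_IRW_I=W_I,\quad W_I\preceq G_I\preceq\lambda^{-1}\mathrm{Id}. \tag{22}$$

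Also, $(G_I)_{ii}\ge1/R_{ii}=1$ for $i\in I$.

The risk depends only on the law of the paths. So we may write $\mathbf B=\boldsymbol\omega+\boldsymbol\beta$, where $\boldsymbol\omega$ and $\boldsymbol\beta$ are independent Brownian motions with covariance matrices $\lambda\,\mathrm{Id}$ and $R-\lambda\,\mathrm{Id}$. Given $\boldsymbol\beta$, the paths $X_i$ are independent. Set $\beta_i^*=\sup_{s\le1}|\beta_i(s)|$.

**Step 1: a lower bound for the conditional laws.** We claim that, for some $C_0\ge1$ and all $s\in(0,1]$, the law of $X_i(s)$ given $\boldsymbol\beta$ dominates $\kappa_i(s)$ times the uniform law on $A$, where

$$\kappa_i(s)=\exp\Big(-C_0\Big[\frac{1+\beta_i(s)^2}s+s(\beta_i^*)^2\Big]\Big). \tag{23}$$

Fix $\boldsymbol\beta$. The process $Z=X_i-x_0-\beta_i$ solves $dZ(v)=a(v,Z(v))\,dv+d\omega_i(v)$, where $a(v,y)=b(x_0+\beta_i(v)+y)$ has linear growth. By Girsanov's theorem, the density of $Z(s)$ at $y$ is
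$$(2\pi\lambda s)^{-1/2}e^{-y^2/(2\lambda s)}\,\mathbb E(e^\Xi\mid\omega_i(s)=y),$$
where
$$\Xi=\frac1\lambda\int_0^sa(v,\omega_i(v))\,d\omega_i(v)-\frac1{2\lambda}\int_0^sa(v,\omega_i(v))^2\,dv.$$

Given $\omega_i(s)=y$, the process $\omega_i$ is a Brownian bridge. Its drift $(y-\omega_i(v))/(s-v)$ has $L^2$-norm at most $|y|/s+(s-v)^{-1/2}$. The $L^2$-norm of $a(v,\omega_i(v))$ is at most $C\Theta$, with $\Theta=1+\beta_i^*+|y|$. The martingale part of $\Xi$ is centered, so
$$\mathbb E(\Xi\mid\omega_i(s)=y)\ge-C\big(\Theta(|y|+\sqrt s)+s\Theta^2\big)\ge-C\big(1+y^2/s+s(\beta_i^*)^2\big).$$
The claim follows from Jensen's inequality, with $y=x-x_0-\beta_i(s)$ and $x\in A$.

**Step 2: negative moments.** Let $\kappa(s)=n^{-1}\sum_i\kappa_i(s)$ and $\kappa=\int_0^1\kappa(s)\,ds$. We show that

$$\mathbb E\kappa^{-q}\le C_q\qquad\text{for every }q\ge1. \tag{24}$$

By convexity, it is enough to treat $\int_0^1\kappa_i(s)\,ds$. Since $\beta_i$ has variance parameter $1-\lambda\le1$, we may assume that it is a standard Brownian motion.

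Let $\ell=32qC_0$ and $\tau=e^{-\ell}$. Jensen's inequality for the probability $ds/(\ell s)$ on $[\tau,1]$ gives
$$\int_0^1\kappa_i(s)\,ds\ge\tau\exp\Big(-\frac{C_0}\tau-\frac{Q+(\beta_i^*)^2}{32q}\Big),\qquad Q=\int_\tau^1\frac{\beta_i(s)^2}{s^2}\,ds.$$
The variable $Q$ has the law of $\sum_j\mu_jN_j^2$, with independent standard Gaussian $N_j$'s and $\sum_j\mu_j=\mathbb EQ=\ell$. Hardy's inequality
$$\int_0^1\Big(\frac1s\int_0^sh\Big)^2ds\le4\int_0^1h^2$$
shows that $\mu_j\le4$, whatever the value of $\tau$. Hence $\mathbb Ee^{Q/16}<\infty$. We also have $\mathbb Ee^{(\beta_i^*)^2/16}<\infty$, and (24) follows by the Cauchy–Schwarz inequality.

**Step 3: the empirical norm at a fixed time.** Let $\tau_n=n^{-\eta/2}$. Fix $s$ and $\boldsymbol\beta$ with $\kappa(s)\ge\tau_n$.

We use the classical splitting of a minorized law. Draw a set $U$ containing each $i$ independently with probability $\kappa_i(s)$. For $i\in U$, draw $X_i(s)$ uniformly on $A$. For $i\notin U$, draw it from the residual law. By Step 1, this produces the conditional law of $\mathbf X(s)$. By the scalar Chernoff bound, $|U|\ge n\kappa(s)/2$ with probability at least $1-e^{-n\tau_n/8}$.

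Condition on such a set $U$ and on $(X_i(s))_{i\notin U}$. Then $I=I(s)$ is fixed and contains $U$. Write $t(\mathbf X(s))=t_U+t_{U^c}$, where the two vectors are supported by $U$ and $U^c$.

Let $P$ be the orthogonal projection whose kernel is spanned by $G_I^{1/2}\mathbf 1$ and the vectors $G_I^{1/2}t_{U^c}$, $t\in S_m$. This kernel is fixed and has dimension at most $m+1$. By (22),
$$t(\mathbf X(s))^\top W_It(\mathbf X(s))\ge|PG_I^{1/2}t_U|^2=t_U^\top W't_U,$$
where $W'$ is the $U\times U$ block of $G_I^{1/2}PG_I^{1/2}$.

We have $\|W'\|_{\rm op}\le1/\lambda$. Since $m\le K\le n^{1-\eta}$, for $n$ larger than a constant,
$$\mathrm{Tr}\,W'\ge\sum_{i\in U}(G_I)_{ii}-\frac{m+1}\lambda\ge\frac{n\kappa(s)}4.$$
The effective rank of $W'$ is therefore at least $\lambda n^{\eta/2}K/4$.

We apply Theorem 1 to the uniform variables $(X_i(s))_{i\in U}$, with weight $W'$ and $\delta=1/2$. It follows that

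$$\frac1nt(\mathbf X(s))^\top W_{I(s)}t(\mathbf X(s))\ge\frac{\kappa(s)}8\|t\|_A^2\qquad\text{for all }t\in S_m, \tag{25}$$

except with probability at most $p_n=Cn\exp(-n^{\eta/2}/C)$ given $\boldsymbol\beta$.

**Step 4: integration in time.** Let $T$ be the Lebesgue measure of the set of times at which $\kappa(s)\ge\tau_n$ and (25) fails. By Fubini's theorem, $\mathbb ET\le p_n$. Since $\kappa(s)\le1$, we have $8\widehat\kappa\ge\kappa-\tau_n-T$.

On the event $\{\kappa\ge4\tau_n,\ T\le\tau_n\}$, this gives $\widehat\kappa\ge\kappa/16\ge1/n$ for large $n$. By (24) with $q=8/\eta$ and Markov's inequality, the complement has probability at most $Cn^{-4}$. Thus

$$\mathbb P(\widehat\kappa<1/n)\le Cn^{-4},\qquad\mathbb E\big[\widehat\kappa^{-4}\mathbf 1_{\{\widehat\kappa\ge1/n\}}\big]\le C. \tag{26}$$

For bounded $n$, both inequalities hold after increasing $C$.

**Step 5: the risk.** Let $\ell_i^x$ be the local time of $X_i$ at level $x$ and time 1. Tanaka's formula gives
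$$\ell_i^x\le|X_i(1)-x_0|+\int_0^1|b(X_i(s))|\,ds+\Big|\int_0^1\mathrm{sgn}(X_i(s)-x)\,dB_i(s)\Big|,$$
so $\sup_x\|\ell_i^x\|_{L^2}\le C$. By (22) and the occupation formula, $\|h\|_n^2\le(\lambda n)^{-1}\sum_i\int_Ah^2(x)\ell_i^x\,dx$. Minkowski's inequality then yields

$$\big(\mathbb E\|h\|_n^4\big)^{1/2}\le C\|h\|_A^2. \tag{27}$$

Let now $(e_j)$ be an orthonormal basis of $(S_m,\|\cdot\|_A)$. Let $b_m$ be the projection of $b_A^\circ$ on $S_m$ and $g=b_A^\circ-b_m$. Set
$$\zeta_j=\frac1n\int_0^1e_j(\mathbf X(s))^\top W_{I(s)}\,d\mathbf B(s).$$
By (22), the bracket of $\zeta_j$ is $\|e_j\|_n^2/n$. The Burkholder–Davis–Gundy inequality and (27) give $(\mathbb E\zeta_j^4)^{1/2}\le C/n$. Hence $(\mathbb E|\zeta|^4)^{1/2}\le Cm/n$.

The matrix $W_{I(s)}$ annihilates $\mathbf 1$ and ignores the paths outside $A$. Therefore $W_{I(s)}b(\mathbf X(s))=W_{I(s)}(b_m+g)(\mathbf X(s))$. On $\{\widehat\kappa\ge1/n\}$, the function $\widehat b_m-b_m$ is thus the empirical projection of $g$, plus the function whose coefficients are the inverse Gram matrix applied to $\zeta$. Consequently,
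$$\|\widehat b_m-b_m\|_A^2\le2\widehat\kappa^{-1}\|g\|_n^2+2\widehat\kappa^{-2}|\zeta|^2.$$
By the Cauchy–Schwarz inequality, (26) and (27), the expectation over this event is at most $C(\|g\|_A^2+m/n)$. The complementary event contributes at most $Cn^{-4}\|b_m\|_A^2\le C/n$. Adding $\|g\|_A^2$ completes the proof. □

## 8. Appendix

We state the known inequalities used above. Throughout, $q\ge2$ and $C$ is numerical.

**(A1) Matrix Bernstein and Chernoff inequalities** (Tropp, 2012, Theorems 1.6 and 1.1). Let $M_i$ be independent centered $d\times d$ matrices with $\|M_i\|_{\rm op}\le a$. Let $v$ bound the operator norms of $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$. Then
$$\mathbb P\Big(\big\|\textstyle\sum M_i\big\|_{\rm op}\ge x\Big)\le2d\exp\Big(-\dfrac{x^2/2}{v+ax/3}\Big).$$
By integration, the $L^q$-norm of $\|\sum M_i\|_{\rm op}$ is at most $C(\sqrt{vq}+aq)$ for $q\ge\log(8d)$.

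If $y_1,\dots,y_n$ are *i.i.d.* in $\mathbb R^d$, with $\mathbb Ey_1y_1^\top=\mathrm{Id}$ and $|y_1|^2\le a$, then $n^{-1}\sum y_iy_i^\top\succeq\mathrm{Id}/2$ with probability at least $1-de^{-0.15n/a}$.

**(A2) Sums of bounded vectors.** Let $y_i$ be independent centered vectors of a Euclidean space, with $|y_i|\le a_i$. Then the $L^q$-norm of $|\sum y_i|$ is at most $C(q\sum a_i^2)^{1/2}$. This follows from the bounded differences inequality and $\mathbb E|\sum y_i|^2\le\sum a_i^2$.

**(A3) Convex concentration** (Talagrand, 1995). Let $y_i\in\mathbb R^d$ be independent, with $|y_i|\le a$, and let $F$ be convex and 1-Lipschitz on $(\mathbb R^d)^n$. Then $\|F(y)-\mathbb EF(y)\|_{L^q}\le Ca\sqrt q$. This is the convex distance inequality, applied with the bound $F(y)-F(y')\le2a\sum_i|\partial_iF(y)|\mathbf 1_{y_i\ne y_i'}$, where $\partial F$ is a subgradient.

**(A4) Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). Let $(y_i)$ be independent, let $(y_i')$ be an independent copy, and let the $h_{ij}$ take values in a finite-dimensional normed space. Then
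$$\Big\|\sum_{i\ne j}h_{ij}(y_i,y_j)\Big\|_{L^q}\le C\Big\|\sum_{i\ne j}h_{ij}(y_i,y_j')\Big\|_{L^q}.$$

**(A5) Linear and quadratic forms** (Whittle, 1960). For $\boldsymbol\varepsilon$ as in Theorem 3, a vector $a$ and a symmetric matrix $M$,
$$\mathbb E|a^\top\boldsymbol\varepsilon|^5\le C\mu_{10}|a|^5,\qquad\mathbb E|\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon-\mathrm{Tr}\,M|^5\le C\mu_{10}\|M\|_F^5.$$

**(A6) The van Trees inequality** (Gill and Levit, 1995). Consider a regular one-parameter model with constant Fisher information $\mathcal I$, and the prior density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. Then every estimator has quadratic Bayes risk at least $1/(\mathcal I+\pi^2/a^2)$.
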